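\documentclass[a4paper,10pt]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\SATF}{{\normalfont SAT/Flip}\xspace}
\newcommand{\KMS}{{\normalfont DKM/Swap}\xspace}
\newcommand{\MUFLS}{{\normalfont MUFL/Swap}\xspace}
\newcommand{\pkm}{\phi_{KM}}
\newcommand{\pfl}{\phi_{FL}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}

\begin{document}

\begin{center}
	{\LARGE \textbf{A Short Proof of Tight PLS-Completeness of Single-Swap for Unweighted Metric Facility Location and $K$-Means}\par}
	\bigskip

	Claude. Autonomous unpublished manuscript
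\end{center}

\begin{abstract}
	Brauer \cite{brauer17b} proved that single-swap is tightly PLS-complete for unweighted metric uncapacitated facility location and for unweighted discrete $K$-Means.
	We derive both results from one explicit point set and one counting argument, which replace the case analysis and the embedding theorems of the earlier proof.
\end{abstract}

\section{Introduction}

The \emph{single-swap} heuristic improves a set of facilities or cluster centres by changing one location at a time.
Brauer established its tight PLS-completeness for metric facility location and discrete $K$-Means, first with weighted clients \cite{brauer17a} and then without weights \cite{brauer17b}.
For location problems with arbitrary cost matrices, PLS-completeness had been studied before \cite{kochetov05,alekseeva08}.
The proof in \cite{brauer17b} sets up a separate table of distances for each problem.
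To show that local optima encode truth assignments, it treats two cases for facility location and four for $K$-Means, each with its own cost estimate.
It refers to \cite{brauer17a} for tightness and for realizing the second table in Euclidean space, which takes Schoenberg's embedding criterion and Torgerson's algorithm.

Here we give a complete proof in which the same points serve both problems.
We write down their coordinates, so no embedding step is needed.
All squared distances are close to $4$, except that a literal has squared distance $2$ from its negation, and opening a facility costs $4$ as well.
Up to a small error, the cost of \emph{every} solution then depends only on the number of variables with exactly one open literal.
This single estimate replaces the six cases and also gives tightness.

From \cite{brauer17a,brauer17b} we keep the outline of the reduction: one point for each literal and each clause of a \textsc{Max 2-Sat} instance, clause weights stored in small changes of the distances, and a set of reasonable solutions that local search cannot leave.
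Sums of two unit vectors were used as hard $K$-Means instances by Awasthi et al.\ \cite{awasthi15}.
Manthey et al.\ \cite{manthey24} used explicit coordinates in place of an embedding theorem in PLS-reductions for a different neighbourhood.

\section{Preliminaries and Notation}

An instance of \textsc{Metric Uncapacitated Facility Location} (MUFL) consists of clients $C$, facilities $F$, opening costs $f:F\rightarrow\R$ and a metric $d$ on $C\cup F$.
Write $d(c,O)=\min_{o\in O}d(c,o)$.
The solutions are the nonempty sets $O\subseteq F$, and the cost to be minimized is
\[ \pfl(C,F,O) = \sum_{c\in C} d(c,O) + \sum_{o\in O} f(o) \ . \]
In \MUFLS, a step adds one element to $O$, removes one, or \emph{swaps} an element of $O$ for one outside $O$.

An instance of \textsc{Discrete $K$-Means} (DKM) consists of a finite set $C\subset\R^D$ and a positive integer $K$.
The solutions are the $K$-element sets $O\subseteq C$, and the cost to be minimized is
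\[ \pkm(C,O) = \sum_{c\in C} \min_{o\in O}\norm{c - o}^2 \ . \]
In \KMS, the only steps are swaps.
All input numbers are rational.
Both problems lie in PLS, as costs and neighbourhoods can be computed in polynomial time.

An instance $(B,w)$ of \textsc{Max 2-Sat} consists of clauses $b\in B$, each a set of one or two literals, with positive integer weights $w(b)$.
We maximize the total weight $w(B,T)$ of the clauses satisfied by a truth assignment $T$.
In \SATF, a step changes the value of one variable.

The \emph{transition graph} of an instance has an edge from each solution to each strictly better neighbour, so its sinks are the local optima.
A \emph{PLS-reduction} is a pair of polynomial-time maps $(\Phi,\Psi)$, where $\Phi$ maps instances to instances, and $\Psi(I,\cdot)$ maps solutions of $\Phi(I)$ to solutions of $I$ and local optima to local optima.
It is \emph{tight} \cite{schaeffer91} if for every $I$ there is a set $\mathcal R$ of solutions of $\Phi(I)$ such that
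\begin{enumerate}
	\item[(T1)] $\mathcal R$ contains every local optimum;
	\item[(T2)] given a solution $T$ of $I$, one can find $O\in\mathcal R$ with $\Psi(I,O)=T$ in polynomial time;
	\item[(T3)] if the transition graph of $\Phi(I)$ has a path from $O\in\mathcal R$ to $O'\in\mathcal R$ with no inner vertex in $\mathcal R$, then $\Psi(I,O)=\Psi(I,O')$ or the transition graph of $I$ has an edge from $\Psi(I,O)$ to $\Psi(I,O')$.
\end{enumerate}
Tight reductions compose.
They transfer both the existence of solutions exponentially far from every local optimum and the PSPACE-hardness of finding the local optimum that local search reaches from a given start.
A problem that is PLS-complete under such reductions is called \emph{tightly PLS-complete}.
We use only one external result, which is also the starting point of \cite{brauer17a,brauer17b}.

\begin{theorem}[\cite{schaeffer91}]\label{thm:sat}
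	The problem \SATF is PLS-complete under tight reductions.
\end{theorem}

\section{Facility Location}

By Theorem~\ref{thm:sat}, tight PLS-completeness of unweighted \MUFLS follows from the next statement.

\begin{proposition}\label{prop:mufl}
	There is a tight PLS-reduction from \SATF to \MUFLS.
\end{proposition}

\subsection{Construction of $\Phi$ and $\Psi$}\label{subsec:construction}

Let $(B,w)$ have variables $x_1,\dots,x_N$ and $M\geq 1$ clauses.
Let $F$ be the set of the $2N$ literals, let $C=F\cup B$, and put $\epsilon=1/(2\abs{C})$.
We divide all weights by $W=4\abs{C}\max_{b\in B}w(b)$.
This leaves the transition graph unchanged, and from now on $0<w(b)\leq\epsilon/2$.

Give each $c\in C$ two standard basis vectors $e_c,e'_c$ of $\R^{3N+2M}$, all distinct except that $e'_x=e'_{\bar x}$ for every literal $x$.
For literals $x$ and clauses $b$ define the points
\[ p(x) = e_x+e'_x \ , \qquad p(b) = e_b+e'_b+w(b)\sum_{x\in b}e_x \ , \]
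and let $d(c,c')=\norm{p(c)-p(c')}^2$.
With $[x\in b]$ equal to $1$ if $x\in b$ and to $0$ otherwise, we have
\begin{equation}\label{eq:exact}
	d(x,\bar x)=2 \ , \qquad d(b,x) = 4+\abs{b}w(b)^2-2w(b)[x\in b] \ .
\end{equation}
Moreover,
\begin{equation}\label{eq:rough}
	\abs{d(c,c')-4}\leq\epsilon \qquad\text{for all $c\neq c'$ that are not a literal and its negation.}
\end{equation}
Indeed, literals of different variables have distance $4$.
For a clause and a literal, note that $\abs{b}w(b)^2$ and $2w(b)$ both lie in $[0,\epsilon]$.
Two clause points differ by $1$ in four coordinates, by at most $\epsilon/2$ in at most four others, and agree elsewhere.

Three distinct elements of $C$ include at most one pair $\{x,\bar x\}$.
So any two sides of a triangle sum to at least $6-\epsilon$, while the third is at most $4+\epsilon$.
Hence $d$ is a metric.

Let $\Phi(B,w)=(C,F,f,d)$ with $f\equiv 4$.
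The map $\Psi$ sends $O$ to the assignment $T_O$ in which $x_n$ is true exactly if $x_n\in O$.
Both maps are computable in polynomial time.
(To make all coordinates and costs integers, multiply the points by $W$ and the opening costs by $W^2$.)

\subsection{$(\Phi,\Psi)$ is a Tight PLS-reduction}

For every nonempty $O\subseteq C$ let
\[ \phi(O) = 4\abs{O}+\sum_{c\in C}d(c,O) \ . \]
This is $\pfl(C,F,O)$ when $O\subseteq F$.
We allow clauses in $O$ so that the next two lemmas also cover $K$-Means.

\begin{definition}
	A set $O\subseteq C$ \emph{splits} a variable if it contains exactly one of its two literals.
	Let $s(O)$ be the number of variables split by $O$.
	The set $O$ is \emph{reasonable} if $s(O)=\abs{O}=N$.
\end{definition}

A reasonable set $O$ consists precisely of the literals that $T_O$ makes true.
Thus $O\mapsto T_O$ is a bijection from reasonable sets to assignments.

\begin{lemma}\label{lem:cost}
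	Every reasonable $O$ satisfies
	\[ \phi(O) = 6N+\sum_{b\in B}\left(4+\abs{b}w(b)^2\right)-2w(B,T_O) \ . \]
\end{lemma}

\begin{proof}
	We have $4\abs{O}=4N$, and each of the $N$ literals outside $O$ has distance $2$ from $O$.
	By \eqref{eq:exact}, a clause $b$ has distance $4+\abs{b}w(b)^2$ from $O$, reduced by $2w(b)$ exactly if $T_O$ satisfies $b$.
\end{proof}

\begin{lemma}\label{lem:count}
	If $O,O'\subseteq C$ are nonempty and $s(O')>s(O)$, then $\phi(O')<\phi(O)$.
\end{lemma}

\begin{proof}
	Charge $4$ to each $c\in O$ and $d(c,O)$ to each $c\in C\setminus O$.
	The charges sum to $\phi(O)$.
	Exactly $s(O)$ literals lie outside $O$ and have their negation in $O$, and each of them is charged $2$.
	By \eqref{eq:rough}, every other charge is within $\epsilon$ of $4$.
	Hence $\phi(O)$ is within $\epsilon\abs{C}=1/2$ of
	\[ 4\abs{C}-2s(O) \ . \]
	The same holds for $O'$, so $\phi(O)-\phi(O')\geq 2(s(O')-s(O))-1>0$.
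\end{proof}

\begin{lemma}\label{lem:flstep}
	Every solution $O$ of $(C,F,f,d)$ that is not reasonable has a neighbour $O'$ with $s(O')>s(O)$.
\end{lemma}

\begin{proof}
	As $O\subseteq F$, some variable $x_n$ is not split.
	Remove $x_n$ if both of its literals are in $O$, and add $x_n$ if neither is.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mufl}]
	Let $\mathcal R$ consist of the reasonable sets.
	Lemmas~\ref{lem:count} and~\ref{lem:flstep} give (T1).
	For (T2), take the set of true literals.

	By Lemma~\ref{lem:flstep}, every solution $O\notin\mathcal R$ has $s(O)<N$.
	By Lemma~\ref{lem:count}, it therefore costs more than every solution in $\mathcal R$.
	So no edge of the transition graph leaves $\mathcal R$.
	Two reasonable sets differ by a swap exactly if their assignments differ in one variable.
	With Lemma~\ref{lem:cost}, this shows that $O\mapsto T_O$ is an isomorphism from the transition graph restricted to $\mathcal R$ onto the transition graph of $(B,w)$.

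	A local optimum lies in $\mathcal R$ and is a sink there, so it is mapped to a local optimum.
	A path as in (T3) stays in $\mathcal R$, so it has at most one edge, and such an edge is mapped to an edge.
\end{proof}

\section{$K$-Means}

The same points give tight PLS-completeness of unweighted \KMS.

\begin{proposition}\label{prop:km}
	There is a tight PLS-reduction from \SATF to \KMS.
\end{proposition}

\subsection{Construction of $\Phi$ and $\Psi$}

The points $p(c)$ of Section~\ref{subsec:construction} are distinct, so we may identify $c$ with $p(c)$.
Let $\Phi(B,w)$ be the point set $C$ with $K=N$, and let $\Psi$ send $O$ to $T_O$ as before.
Every reasonable set is a solution, and every solution $O$ has cost
\begin{equation}\label{eq:km}
	\pkm(C,O)=\phi(O)-4N \ .
\end{equation}

\subsection{$(\Phi,\Psi)$ is a Tight PLS-reduction}

Only Lemma~\ref{lem:flstep} needs a substitute, since adding and removing points is no longer allowed.

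\begin{lemma}\label{lem:kmstep}
	Every solution $O$ of $(C,N)$ that is not reasonable has a neighbour $O'$ with $s(O')>s(O)$.
\end{lemma}

\begin{proof}
	Since $s(O)<N=\abs{O}$, some $o\in O$ is not a literal of a split variable, and so $s(O\setminus\{o\})\geq s(O)$.
	The set $O\setminus\{o\}$ has only $N-1$ elements, so it misses both literals of some variable $x_n$.
	Then $O'=(O\setminus\{o\})\cup\{x_n\}$ satisfies $s(O')=s(O\setminus\{o\})+1>s(O)$.
	In particular $O'\neq O$, so $O'$ arises from $O$ by a swap.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:km}]
	By \eqref{eq:km}, solutions are again compared by $\phi$, and reasonable sets are again neighbours exactly if they differ by a swap.
	Hence the proof of Proposition~\ref{prop:mufl} applies word for word, with Lemma~\ref{lem:kmstep} in place of Lemma~\ref{lem:flstep}.
\end{proof}

\section{Open Problems}

We have reproved both completeness results of \cite{brauer17b}, again with uniform opening costs and with dimension linear in the number of points.
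Brauer also asks about \KMS in low dimension, and shows that his point set needs at least $\max\{N,M\}-1$ dimensions.
Our construction does not answer this question either.
Its points are linearly independent, as one sees from the coordinates $e_b$ and then the coordinates $e_x$, so every isometric copy needs at least $2N+M-1$ dimensions.

\end{document}
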